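# Mutual coherence alone takes the noise-aware ℓq optimization model to the Shannon limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the non-convex $\ell_q$ model outperforms the $\ell_1$ model under an assumption on the mutual coherence $M$ alone. The signal has $N$ Gaussian entries at random positions among $n$, the dictionary is arbitrary, and the noise is adversarial. For $q$ of order $1/\log n$, recovery is exact and stable for $N\le cM^{-2}$, with no logarithmic loss. In contrast, the $\ell_1$ model can fail as soon as $N\gg M^{-2}/\log n$. Our main result determines the admissible noise. At high signal-to-noise ratio (SNR) and small $q$, every global solution identifies almost all of the support once $M^{-2}\ge N+(2+\alpha)N\log(n/N)/\log\mathrm{SNR}$, for any fixed $\alpha>0$. This is the information-theoretic limit for $M^{-2}$ measurements, including the constant 2. The proof reads the support off the Jacobian of an optimal transport map.

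## I. Introduction

Let $A\in\mathbb R^{m\times n}$ be a dictionary with unit columns $a_1,\dots,a_n$, and let $x_0$ be a vector with $N$ nonzero entries. We observe $y=Ax_0+w$, where $\|w\|_2\le\epsilon$. Given $\sigma\ge\epsilon$ and $0\le q\le1$, the noise-aware $\ell_q$ model is

$$(P_{q,\sigma}):\qquad \min_x\ \|x\|_q^q\quad\text{s.t.}\quad\|y-Ax\|_2\le\sigma .\tag{1}$$

Here $\|x\|_q^q=\sum_i|x_i|^q$ with $0^0=0$, so that $q=0$ counts nonzero entries. Restricted isometry constants are hard to compute, and one would like to analyze (1) through the *mutual coherence*

$$M=\max_{i\ne j}|\langle a_i,a_j\rangle| .\tag{2}$$

We call $x_0$ *generic* if its support $S$ is a uniformly random $N$-set and its entries on $S$ are independent standard normal variables. The following results are known.

1. Donoho, Elad and Temlyakov [2] proved stable recovery of all signals for $N$ of order $1/M$. The sharp condition for $q=1$ is $N<(1+1/M)/2$ [3]. No smaller $q$ can improve it, because the $1+1/M$ vertices of a regular simplex sum to zero.
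2. For generic signals, Tropp [4] and Candès and Plan [5] showed that $\ell_1$ methods reach $N$ of order $M^{-2}/\log n$, under an additional bound on $\|A\|$. When $n/m$ is bounded, Chen et al. [7] recently found the exact $\ell_1$ threshold for a class of matrices that includes tight frames with $M=O(m^{-1/2})$.
3. For $q=0$, Tropp [6] showed that every sparse representation of a generic signal must largely reuse the true atoms. This rank argument applies to noiseless data.

For Gaussian matrices one can go further. Chartrand and Staneva [8] showed that the term $N\log(n/N)$ in the number of measurements disappears as $q\to0$. The information-theoretic limits of support recovery are also understood [9], [10]. For binary signals at high SNR, the threshold is $2N\log(n/N)/\log(1+\mathrm{SNR})$ measurements [10]. These proofs use the randomness of the matrix.

Dong, Yang and Dai [1] asked whether the advantage of $q<1$ can be seen from $M$. Their bound improves on that of [2] when a parameter $\gamma$, which measures the spread of the unknown error vector, exceeds 2. To our knowledge, no unconditional coherence-based stability result goes beyond the order $M^{-2}/\log(n/N)$, for any decoder.

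The main contribution of this paper is such a result. Throughout, $x_0$ is generic, $M>0$, and

$$\log n\le N\le c\min\{n,M^{-2}\},\tag{3}$$

where $c>0$ is a sufficiently small absolute constant. Nothing else is assumed about $A$. Put

$$\Lambda=\log\frac nN,\qquad R=\frac{N\Lambda}{M^{-2}-N}.\tag{4}$$

Let $\hat S$ index the $N$ largest entries, in modulus, of a solution of (1). Let $1\le B\le\Lambda$, $q\le1/B$ and $\sigma\le\sqrt N\,\Lambda^{-15}e^{-R-B}$. Theorem III.3 states that, with high probability,

$$\frac{|S\setminus\hat S|}{N}\le C\,\frac{\log\Lambda+q\Lambda(R+\log\Lambda)}{B}.$$

When $M^2m\to1$, no decoder can improve the exponent $R$. Theorem III.4 gives exact and stable recovery on the whole range (3) for $q\le10^{-4}/\log n$. We also show that the $\ell_1$ model fails on most of this range for an explicit dictionary.

Section II collects the lemmas. Section III proves the two theorems and discusses their sharpness. Section IV concludes.

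## II. Some basic lemmas

Logarithms are natural. The letter $C$ denotes absolute constants that do not depend on $c$. By (3), $N\ge\Lambda\ge\log(1/c)$, so $n$, $N$ and $\Lambda$ may be assumed large. Also $R\le\Lambda$.

We write $G=A^TA$ and $H=G-I$. For an index set $T$, let $A_T$ be the corresponding column submatrix and $G_T=A_T^TA_T$. Let $E_T$ be the range of $A_T$ and $P_T$ the orthogonal projection onto it. We use the standard bounds

$$\binom nN\ge e^{N\Lambda},\qquad \binom nk\le e^{k\Lambda+N},\qquad \mathbb P(\chi^2_k>4k)\le e^{-k/2}.\tag{5}$$

We first recall Maurey's sampling method [11]. Given $z\ne0$, let $\tilde z$ be the average of $\nu$ independent vectors, each equal to $\|z\|_1\operatorname{sgn}(z_i)e_i$ with probability $|z_i|/\|z\|_1$. Then $\tilde z$ is $\nu$-sparse and $\mathbb E\tilde z=z$. Expanding the moments gives

$$\mathbb E\|A(z-\tilde z)\|_2^2\le\frac{\|z\|_1^2}{\nu},\qquad \mathbb E\,|(H(z-\tilde z))_i|^4\le\frac{48M^4\|z\|_1^4}{\nu^2}.\tag{6}$$

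Call a set $U$ *regular* if

$$\|v\|_1\le64\sqrt N\,\|Av\|_2\quad\text{for all $v$ supported on $U$.}\tag{7}$$

Estimates of this form go back to Bourgain and Tzafriri [12]. We need one without a logarithmic loss and without a bound on $\|A\|$.

**Lemma II.1.** *A uniformly random set $U$ of size $2N$ is regular with probability at least $1-1/N$. Hence the same holds for $S$.*

*Proof.* Draw a uniformly random set $U'$ of size $2^{11}N$, then draw $U$ uniformly inside it. Condition on $U'$. In this proof all vectors, and the matrix $H$, are restricted to $U'$.

For $j\ge0$ put $u=u_j=2^{2-j}N$ and $\beta=\beta_j=2^{-j/10}/64$. Let $\mathcal K_j$ be the set of vectors $z$ with

$$\|z\|_1=u,\qquad\|Az\|_2^2\le\beta u/16,\qquad\#\{i:|z_i|\ge1\}\ge\beta u .$$

Suppose that $v$ violates (7), with $\|v\|_1=1$. Its entries of modulus below $1/u_0$ contribute at most $1/2$ to $\|v\|_1$. Since $\sum_j2\beta_j<1/2$, there is a $j$ for which at least $\beta_ju_j$ entries have modulus at least $1/u_j$. Then $u_jv\in\mathcal K_j$. So it suffices to bound the probability that $U$ supports a member of some $\mathcal K_j$.

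If $z\in\mathcal K_j$, then $\beta u\le\|z\|_2^2\le\|Az\|_2^2+Mu^2$, so $Mu\ge\beta/2$. A nonempty $\mathcal K_j$ therefore has

$$2^{0.9j}\le512MN\le\sqrt N,\qquad\beta u=2^{-1.1j}N/16\ge N^{1/3}/16.\tag{8}$$

Take $\nu=\lceil C_1M^2N^{1/2}(u/\beta)^{3/2}\rceil$, where $C_1$ is a large absolute constant. By (6), we can assign to each $z\in\mathcal K_j$ a sample $\tilde z$ with $\|H(z-\tilde z)\|_4^4<2^{-13}\beta^3u$. Group the vectors into classes according to their samples. Since $\nu\le1+Cc\,2^{-1.35j}N$, (8) shows that the number of classes is at most

$$\binom{2^{12}N+\nu}{\nu}\le\exp(CN^{0.1}\nu^{0.9})\le e^{\beta u}.$$

Let $g$ be the difference of two members of one class. Then $\|Hg\|_4^4<2^{-9}\beta^3u$. By Hölder's inequality,

$$\|g\|_2^2\le\|Ag\|_2^2+\|g\|_{4/3}\|Hg\|_4\le\beta u/4+(2u\|g\|_2)^{1/2}\|Hg\|_4 .$$

If $\|g\|_2^2\ge\beta u/2$, this gives $\|g\|_2^6\le64u^2\|Hg\|_4^4<(\beta u/2)^3$, a contradiction. Thus $\|g\|_2^2<\beta u/2$.

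In each class fix one member, and a set $D$ of $\lceil\beta u\rceil$ indices at which this member has modulus at least 1. If $U$ supports any member of the class, then $U$ contains more than half of $D$. This has probability at most $2^{|D|}2^{-10|D|/2}\le16^{-\beta u}$. Summing over the classes and over the values of $j$ allowed by (8), we get at most $(1+\log_2N)e^{-N^{1/3}/16}\le1/N$. ∎

**Lemma II.2.** *Let $S$ be a regular set of size $N$.*

*(a) $\det G_S\ge C^{-N}$.*

*(b) If $T$ is disjoint from $S$ and $t=|T|\le5N$, there is a subspace $V\subset E_S$ with $\dim V\le t/100$ such that $\operatorname{dist}(u,V)\le2\operatorname{dist}(u,E_T)$ for all $u\in E_S$.*

*Proof.* (a) The ellipsoid $\{v:\|A_Sv\|_2\le1\}$ has volume at least $(2/\sqrt N)^N(\det G_S)^{-1/2}$. By (7) it lies in an $\ell_1$ ball of volume $(128\sqrt N)^N/N!$.

(b) For $j\notin S$ and $v$ supported on $S$, we have $|\langle a_j,Av\rangle|\le M\|v\|_1$. By (7), $\|P_Sa_j\|_2^2\le64^2M^2N$.

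Since $\|G_T-I\|_F\le Mt$, at most $4M^2t^2$ eigenvalues of $G_T$ are below $1/2$. Hence $P_T\preceq2A_TA_T^T+Q$, where $Q$ is a projection of rank at most $4M^2t^2$. It follows that

$$\operatorname{tr}(P_SP_TP_S)\le CM^2Nt\le t/200 .$$

Let $V$ be spanned by the eigenvectors of $P_SP_TP_S$ with eigenvalue above $1/2$. For $u\in E_S$,

$$\operatorname{dist}(u,E_T)^2=\langle u,(I-P_SP_TP_S)u\rangle\ge\tfrac12\operatorname{dist}(u,V)^2.\qquad∎$$

The next lemma is a stable form of the rank bound in [6, Lemma 8].

**Lemma II.3.** *Let $0<d\le M^{-2}$ and $0<\alpha<1/3$. If a subspace $V$ has dimension at most $(1-3\alpha)d$, then at most $d/\alpha$ atoms satisfy $\operatorname{dist}(a_j,V)^2\le\alpha$.*

*Proof.* Let $T$ index these atoms, let $k=|T|$, and let $P$ project onto $V$. By the Cauchy–Schwarz inequality,

$$(1-\alpha)^2k^2\le\big(\operatorname{tr}PA_TA_T^T\big)^2\le\dim V\cdot\|G_T\|_F^2\le(1-3\alpha)(dk+k^2).$$

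Hence $\alpha k^2\le dk$. ∎

The last lemma is the key step. Let $\phi$ be the standard normal density on $\mathbb R^m$. Let $\rho$ be a smooth positive probability density with finite second moment and $-\nabla^2\log\rho\preceq I$. We use three facts from optimal transport.

- Some convex function has a gradient $F$ that pushes $\rho$ forward to $\phi$ (Brenier; see [13]).
- The map $F$ is 1-Lipschitz (Caffarelli; see [14, Theorem 1]).
- Almost everywhere, $J=DF$ is symmetric positive definite and $\rho=\phi(F)\det J$ (McCann; see [13]).

For a positive definite $J$ with eigenvalues $\mu_i$, put

$$\Psi(J)=\sum_i(\mu_i-1-\log\mu_i).$$

Every term of this sum is nonnegative.

**Lemma II.4.** *Let $s\ge1$ and $K=N(\Lambda+\log s+4)$. Let $Z\sim\phi$ be independent of $x_0$. There is a measurable field $J$ of positive definite $m\times m$ matrices on $\mathbb R^m$ such that*

$$\mathbb E\,\Psi\big(J(sAx+Z)\big)\le K\tag{9}$$

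*for every fixed $N$-sparse $x$ with $\|x\|_2^2\le4N$, and*

$$\mathbb E\sum_{i\in S}\big\langle a_i,J(sAx_0+Z)\,a_i\big\rangle\le\frac{\sqrt{2NK}}{s}.\tag{10}$$

*Proof.* Let $\rho$ be the density of $sAx_0+Z$. It is a convolution with $\phi$, so $\log\rho(\xi)+\|\xi\|_2^2/2$ is convex. The facts above therefore provide $F$ and $J$. Set $J=I$ on the exceptional null set.

For $p\in\mathbb R^m$ put $D(p)=\mathbb E\log[\phi(Z)/\rho(p+Z)]$ and $u=F(p+Z)-Z$. The equation $\rho=\phi(F)\det J$ gives

$$D(p)=\mathbb E\big[\tfrac12\|u\|_2^2+\langle u,Z\rangle-\log\det J(p+Z)\big].$$

Since $u$ is Lipschitz in $Z$, Gaussian integration by parts gives $\mathbb E\langle u,Z\rangle=\mathbb E\operatorname{tr}(J(p+Z)-I)$. Thus

$$D(p)=\tfrac12\mathbb E\|u\|_2^2+\mathbb E\,\Psi(J(p+Z)).\tag{11}$$

The density $\rho$ is the average, over all $N$-sets $T$, of the centered normal densities with covariance $\Sigma_T=I+s^2A_TA_T^T$. If $x$ is supported on $T$, we keep only that term and obtain

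$$D(sAx)\le\log\binom nN+\tfrac12\log\det\Sigma_T+\tfrac12(\operatorname{tr}\Sigma_T^{-1}-m)+\tfrac{s^2}{2}\langle Ax,\Sigma_T^{-1}Ax\rangle .$$

By Hadamard's inequality, $\det\Sigma_T=\det(I+s^2G_T)\le(1+s^2)^N$. Also $\Sigma_T^{-1}\preceq I$ and $s^2A_T^T\Sigma_T^{-1}A_T\preceq I$. Therefore

$$D(sAx)\le N(\Lambda+\log s+2)+\tfrac12\|x\|_2^2 .$$

Together with (11), this proves (9). It also gives $\mathbb ED(sAx_0)\le K$.

Now let $\bar F(p)=\mathbb EF(p+Z)=\mathbb Eu$. This map is smooth and Lipschitz, with derivative $\mathbb EJ(p+Z)$. By (11), $\|\bar F(p)\|_2^2\le2D(p)$. Condition on $S$ and integrate by parts in the entries of $x_0$. Since $\mathbb E\|Ax_0\|_2^2=N$,

$$s\,\mathbb E\sum_{i\in S}\langle a_i,J(sAx_0+Z)a_i\rangle=\mathbb E\langle Ax_0,\bar F(sAx_0)\rangle\le\sqrt N\sqrt{2K}.\qquad∎$$

Identity (11) is familiar from transport proofs of Gaussian inequalities [15]. Testing the Jacobian of a Brenier map against a positive matrix field is the idea behind Serre's compensated integrability [16], which has recently been applied to multilinear Kakeya inequalities [17].

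## III. Main results and the analysis

### A. Main results

By (9), $J$ has few small eigenvalues. By (10), the true atoms lie close to the corresponding eigenspace. By Lemma II.3, few atoms can do so. We turn this into a bound on the number of supports that can explain an observation. From now on,

$$s=\Lambda^{14}e^R .$$

**Lemma III.1.** *There is a set $\Omega$ of signals with $\mathbb P(x_0\in\Omega)\ge1-7/\Lambda$ and the following properties.*

*(a) Every $x\in\Omega$ has a regular support of size $N$, and satisfies $\|x\|_2^2\le4N$ and $\|Ax\|_2^2\le N\Lambda$.*

*(b) For every $p\in\mathbb R^m$, the signals $x\in\Omega$ with $\|Ax-p\|_2\le\sqrt N/s$ have at most $\Lambda^{3N}$ different supports.*

*Proof.* Take $J$ and $K$ from Lemma II.4. Put $\alpha=1/\Lambda$ and $d=\min\{M^{-2},N\Lambda\}$. For $\xi\in\mathbb R^m$ define the list

$$\mathcal L(\xi)=\{j:\langle a_j,J(\xi)a_j\rangle\le\Lambda^4/s\}.$$

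Call $\xi$ *good* if $\Psi(J(\xi))\le(1+\alpha)K$.

We first show that good points have short lists. We have $N\le d/2$ and $N(\Lambda+R)\le d(R+2)$. Indeed, $N(\Lambda+R)$ equals $M^{-2}R$ by (4), and it is at most $2N\Lambda$. Hence $K\le d(R+7\log\Lambda+4)$.

Let $\xi$ be good, and let $V$ be spanned by the eigenvectors of $J(\xi)$ with eigenvalue at most $\Lambda^5/s$. Each such eigenvalue contributes at least $R+9\log\Lambda-1$ to $\Psi$. Since $\alpha R\le1$ and $\Lambda$ is large,

$$\dim V\le(1+\alpha)\,d\,\frac{R+7\log\Lambda+4}{R+9\log\Lambda-1}\le(1-3\alpha)d .$$

Every $j\in\mathcal L(\xi)$ has $\operatorname{dist}(a_j,V)^2\le\alpha$. By Lemma II.3, $|\mathcal L(\xi)|\le N\Lambda^2$.

For good $\xi$, let $\mathcal D(\xi)$ be the family of $N$-sets with at most $N/\Lambda$ elements outside $\mathcal L(\xi)$. For other $\xi$, let it be empty. Then

$$|\mathcal D(\xi)|\le(e\Lambda^2)^N(en\Lambda/N)^{N/\Lambda}\le e^{3N}\Lambda^{2N}.\tag{12}$$

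Since $K\le3N\Lambda$, (10) gives $\mathbb E|S\setminus\mathcal L(sAx_0+Z)|\le N/\Lambda^3$. So the event $|S\setminus\mathcal L(sAx_0+Z)|>N/\Lambda$ has probability at most $\Lambda^{-2}$. Let $\Omega$ consist of the signals that satisfy (a) and for which the conditional probability of this event is at most $1/(4\Lambda)$. Markov's inequality, (5) and Lemma II.1 give $\mathbb P(x_0\notin\Omega)\le7/\Lambda$.

Let $x\in\Omega$ have support $T$. By (9) and Markov's inequality, $sAx+Z$ is good with probability at least $1/(2\Lambda)$. Hence

$$\mathbb P\big(T\in\mathcal D(sAx+Z)\big)\ge1/(4\Lambda).$$

Suppose that $\|sAx-sp\|_2^2\le N$. The likelihood ratio of the law of $sAx+Z$ with respect to that of $sp+Z$ then has second moment at most $e^N$. By the Cauchy–Schwarz inequality,

$$\mathbb P\big(T\in\mathcal D(sp+Z)\big)\ge e^{-N}/(16\Lambda^2).$$

Summing over all such supports $T$ and using (12), we find that there are at most $16\Lambda^2e^{4N}\Lambda^{2N}\le\Lambda^{3N}$ of them. ∎

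The next lemma is a noisy counterpart of Tropp's sparsity gap [6]. It says that an accurate approximation which omits many true atoms needs more than $N$ atoms.

**Lemma III.2.** *Fix $b\in[0,\Lambda]$, and put $\Lambda_b=\Lambda+\log s+b/100$, so that $\Lambda\le\Lambda_b\le3\Lambda$. Outside an event of probability at most $\Lambda^{-N}$, the following holds. If $x_0\in\Omega$, $|T|\le5N$ and $\operatorname{dist}(Ax_0,E_T)\le e^{-b}\sqrt N/(2s)$, then*

$$(|T|-N)\Lambda_b\ge0.99\,b\,|S\setminus T|-9N\log\Lambda.\tag{13}$$

*Proof.* Fix $k\le5N$ and $j\le N$. We bound the probability that the hypotheses hold for some $T$ with $|T|=k$ and $|S\setminus T|=j$.

There are at most $e^{k\Lambda+N}$ choices of $T$. The ball of radius $\sqrt{N\Lambda}$ in $E_T$ has a $\sqrt N/(2s)$-net with at most $(5s\sqrt\Lambda)^k\le s^k\Lambda^{3N}$ points. Some net point $p$ satisfies $\|Ax_0-p\|_2\le\sqrt N/s$. For each $p$, Lemma III.1 leaves at most $\Lambda^{3N}$ possibilities for $S$. Each of them is regular and has probability at most $e^{-N\Lambda}$.

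Fix $T$, $p$ and $S$. Apply Lemma II.2(b) to $T\setminus S$, which has $k-N+j$ elements, and put $W=V+E_{S\cap T}$. The codimension $r$ of $W$ in $E_S$ satisfies

$$r\ge j-(k-N+j)/100 .$$

Write the projection of $Ax_0$ onto $E_T$ as $p_1+p_2$, with $p_1\in E_{S\cap T}$ and $p_2\in E_{T\setminus S}$. Applying Lemma II.2(b) to the vector $Ax_0-p_1$, we see that $Ax_0$ lies in

$$\{u\in E_S:\ \|u-p\|_2\le\sqrt N/s,\ \operatorname{dist}(u,W)\le e^{-b}\sqrt N/s\}.$$

Stretching the orthogonal complement of $W$ in $E_S$ by $e^b$ turns this set into one of diameter at most $3\sqrt N/s$. Its volume is therefore at most $C^Ns^{-N}e^{-br}$. By Lemma II.2(a), the conditional density of $Ax_0$ on $E_S$ is at most $C^N$.

Multiplying these bounds, the probability in question is at most

$$C^N\Lambda^{6N}\exp\big((k-N)\Lambda_b-0.99\,bj\big).$$

If $(k,j)$ violates (13), this is at most $C^N\Lambda^{-3N}$. Summing over the pairs $(k,j)$ completes the proof. ∎

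Call $x$ *admissible* if

$$\|x\|_q^q\le\|x_0\|_q^q\qquad\text{and}\qquad\|A(x-x_0)\|_2\le\epsilon+\sigma .$$

Since $x_0$ is feasible for (1), every solution of $(P_{q,\sigma})$ is admissible. This is so even if the noise depends on $x_0$. We can now state the main theorem.

**Theorem III.3.** *Assume (3) and fix $B\in[1,\Lambda]$. With probability at least $1-8/\Lambda$, the following holds for all $0\le q\le1/B$ and all*

$$\epsilon\le\sigma\le\sqrt N\,\Lambda^{-15}e^{-R-B}.\tag{14}$$

*If $x$ is admissible, and $\hat S$ indexes its $N$ largest entries in modulus (with ties broken arbitrarily), then*

$$\frac{|S\setminus\hat S|}{N}\le C\,\frac{\log\Lambda+q\Lambda(R+\log\Lambda)}{B}.\tag{15}$$

*Proof.* Work on the event that $x_0\in\Omega$ and that the conclusion of Lemma III.2 holds for $b=0$ and $b=B$. Put $L=\log(2s\Lambda)\le R+16\log\Lambda$. We may assume $qL\le0.3$, since otherwise (15) is trivial. By Hölder's inequality, $\|x\|_q^q\le\|x_0\|_q^q\le2^qN$.

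For $b\in\{0,B\}$ put

$$\lambda_b=\frac{e^{-b}}{s\Lambda},\qquad T_b=\{j:|x_j|>\lambda_b\},\qquad k_b=|T_b| .$$

We have $(2/\lambda_b)^q=e^{qL+qb}<4$. Hence $k_b\le4N$, and the part $z$ of $x$ outside $T_b$ satisfies

$$\|z\|_1\le\lambda_b^{1-q}\|x\|_q^q\le4N\lambda_b .$$

By (6), there is a vector $\tilde z$ with at most $\lceil N/\Lambda\rceil\le2N/\Lambda$ nonzero entries such that

$$\|A(z-\tilde z)\|_2\le4\lambda_b\sqrt{N\Lambda}\le e^{-b}\sqrt N/(4s).$$

By (14), $\epsilon+\sigma$ obeys the same bound. Thus Lemma III.2 applies to $T_b\cup\operatorname{supp}\tilde z$. Removing the added indices costs at most $(2N/\Lambda)(\Lambda_b+b)\le8N$ in (13). Therefore

$$(k_b-N)\Lambda_b\ge0.99\,b\,|S\setminus T_b|-10N\log\Lambda.\tag{16}$$

For $b=0$ this gives $N-k_0\le10N(\log\Lambda)/\Lambda$.

Next, $k_0\lambda_0^q+(k_B-k_0)\lambda_B^q\le\|x\|_q^q\le2^qN$. Divide by $\lambda_0^q$ and use $qB\le1$ to get

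$$k_0+(k_B-k_0)/e\le Ne^{qL}\le N(1+2qL).$$

It follows that

$$k_B-N\le2eqLN+(e-1)(N-k_0)\le\Delta,\qquad\Delta:=6qLN+\frac{20N\log\Lambda}{\Lambda}.$$

Inserting this in (16) with $b=B$ yields

$$|S\setminus T_B|\le\frac{3\Lambda\Delta+10N\log\Lambda}{0.99B}.$$

Finally, one of the sets $\hat S$ and $T_B$ contains the other, so $|S\setminus\hat S|\le|S\setminus T_B|+\Delta$. Since $B\le\Lambda$, (15) follows. ∎

At polynomially small noise we recover the entire signal. The numerical constants below are not optimized.

**Theorem III.4.** *Assume (3). With probability at least $1-2/N$, for all $0\le q\le10^{-4}/\log n$ and all $\epsilon\le\sigma\le n^{-43}$, every admissible $x$ satisfies*

$$\|x-x_0\|_1\le130\sqrt N\,(\epsilon+\sigma).\tag{17}$$

*In particular, $x_0$ is the unique solution of the noiseless problem $(P_{q,0})$.*

*Proof.* Generate $S$ as a uniformly random half of a uniformly random $2N$-set $U$. We assume that $U$ is regular, that $\|x_0\|_2^2\le4N$, and that $|x_{0,i}|\ge n^{-2}$ for $i\in S$. Together with the two events introduced below, these conditions fail with probability at most $2/N$.

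Put $\tau=n^{-40}$ and $\lambda=n^{-43}$. Then $\lambda^q\ge0.99$ and $n^q\le1.01$. Let

$$h=x-x_0,\qquad T=\{j\notin S:|x_j|>\lambda\},\qquad t=|T| .$$

Admissibility gives $t\le2N$ and

$$\|Ah_S+Ah_T\|_2\le n\lambda=\tau/n^2.\tag{18}$$

Since $(1-r)^q\ge1-r$ for $0\le r<1$, we also have

$$|x_{0,i}|^q-|x_i|^q\le n^2|h_i|\qquad\text{if }i\in S\text{ and }|h_i|\le5\tau.\tag{19}$$

Suppose that $t\ge1$. We derive a contradiction in three steps. We use the standard fact that $k$ affine functions on an $r$-dimensional space have at most $(2k+1)^r$ sign patterns.

*Step 1: few coordinates in $S$ move.* Consider the space of vectors $v$ supported on $U$ with $Av\in P_UE_T$. It depends only on $U$ and $T$, and has dimension at most $t$. As $v$ ranges over it, the set $Q(v)=\{i:|v_i|>\tau\}$ takes at most $(8N+1)^t\le n^t$ values.

Given $U$, a fixed set $Q$ lies in $S$ with probability at most $2^{-|Q|}$. Take a union bound over all nonempty $T\subset\{1,\dots,n\}$. Outside an event of probability at most $\sum_{t\ge1}n^{2t}2^{-6t\log n}\le2/n^2$, every $Q(v)$ that lies in $S$ has at most $6t\log n$ elements.

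Choose $v$ with $Av=-P_UAh_T$. By (7) and (18), $\|h_S-v\|_1\le\tau$, and so $Q(v)\subset S$. Hence $|h_i|\le2\tau$ for all but at most $6t\log n$ indices $i\in S$.

*Step 2: the coordinates that move cannot shrink much.* Take $V$ from Lemma II.2(b). By (7) and (18), there is a vector $v'$ supported on $S$ with $Av'\in V$ and $\|h_S-v'\|_1\le\tau$. Round each $v'_i$ toward zero to a point $\bar v_i$ of $4\tau\mathbb Z\cap[-n,n]$. By Step 1, $\bar v$ has at most $6t\log n$ nonzero entries.

Given $S$ and $T$, the vector $v'$ lies in a fixed space of dimension at most $t/100$. The rounding is determined by the signs of at most $Nn/\tau$ affine functions. So there are at most $n^{0.42t}$ possibilities for $\bar v$. Put

$$X(\bar v)=\sum_{i:\,\bar v_i\ne0}\Big(\log^+|x_{0,i}|+\log^+\frac1{|x_{0,i}+\bar v_i|}\Big).$$

For a standard normal $g$ and any real $a$,

$$\mathbb E\big[\max(1,|g|)^{1/2}\max(1,|g+a|^{-1/2})\big]\le2^{1/4}+\frac{2}{\sqrt{2\pi}}<e .$$

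Thus $\mathbb Ee^{X(\bar v)/2}\le n^{6t}$ for each fixed $\bar v$ with at most $6t\log n$ nonzero entries. Take a union bound over $T$ and these $\bar v$. Outside an event of probability at most $\sum_{t\ge1}n^{(1+0.42+6-9.5)t}\le2/n^2$,

$$X(\bar v)\le19\,t\log n.\tag{20}$$

*Step 3: comparison of the objective values.* We bound $\sum_{i\in S}(|x_{0,i}|^q-|x_i|^q)$ by splitting $S$ into three parts.

- If $\bar v_i=0$, then $|h_i|\le5\tau$. By (19), these indices contribute at most $5n^3\tau\le0.01$.
- If $\bar v_i\ne0$ and $|x_{0,i}+\bar v_i|\le10\tau$, then $i$ adds at least $39\log n$ to $X(\bar v)$. By (20) there are at most $t/2$ such indices. Each contributes at most $1.01$.
- For the remaining indices, $|x_i|\ge\frac12\min(1,|x_{0,i}+\bar v_i|)$. Indeed, $|h_i-\bar v_i|\le5\tau$ if $|v_i'|\le n$, and $|x_i|\ge1$ otherwise. These indices contribute at most $2qX(\bar v)+6qt\log n\le0.01t$.

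The total is less than $0.6t$. But the entries of $x$ on $T$ add at least $t\lambda^q\ge0.99t$ to the objective. This contradicts admissibility, so $T$ is empty.

Now (7) and (18) give $\|h_S\|_1\le\tau$. By admissibility and (19),

$$\|h_{S^c}\|_1\le\lambda^{1-q}\|h_{S^c}\|_q^q\le2\lambda n^2\|h_S\|_1 .$$

On the other hand, (7) gives $\|h_S\|_1\le64\sqrt N(\epsilon+\sigma+\|h_{S^c}\|_1)$. These two inequalities imply (17). ∎

### B. On the exponent $R$ and the parameter $q$ in the bound (15)

Two further facts show that these results are sharp and that non-convexity is needed. The first is the usual Fano argument, as in [9], [10].

**Proposition III.5.** *Assume (3), and let $\epsilon=\sqrt Ne^{-R'}$ with $0\le R'\le\Lambda$. There is a random noise $w$, independent of $x_0$ and with $\|w\|_2\le\epsilon$, such that every estimator $\hat S(y)$ of size $N$ satisfies*

$$\frac{\mathbb E|S\setminus\hat S|}{N}\ge1-\frac{(m-N)R'+Cm}{N\Lambda}.$$

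*Proof.* Lemma II.1 implies $N\le m$. First let $w$ be centered normal with covariance $\theta^2I$, where $\theta^2=\epsilon^2/(4m)\le e^{-2R'}$. The Gaussian maximum entropy bound shows that the mutual information satisfies

$$I(S;y)\le\frac m2\log(1+4e^{2R'})-\frac12\mathbb E\log\det(I+\theta^{-2}G_S).$$

By Lemmas II.1 and II.2(a), the right side is at most $(m-N)R'+Cm$.

The set $S$ has entropy at least $N\Lambda$. Given $\hat S$, it is determined by $S\cap\hat S$ and $S\setminus\hat S$. By (5), its conditional entropy is at most $2N+\Lambda\,\mathbb E|S\setminus\hat S|$. This proves the bound for normal noise.

Finally, replace $w$ by zero when $\|w\|_2>\epsilon$. This event has probability at most $e^{-m/2}\le1/\Lambda$, which is absorbed in $C$. ∎

When $m$ is a power of 4, there are $m/2+1$ orthonormal bases of $\mathbb R^m$ such that vectors from different bases have inner product $\pm m^{-1/2}$ [18]. Their union is the *Kerdock dictionary*. It has $n=m(m/2+1)$ and $M^{-2}=m$.

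**Proposition III.6.** *For the Kerdock dictionary with $m$ large and $m/\log m\le N\le m/4$,*

$$\mathbb E\min\{\|x\|_1:Ax=Ax_0\}\le4\sqrt{Nm/\log m}.$$

*Proof.* Condition on $S$, and choose $k=m/4$ bases that avoid it. Below, $j$ and $l$ range over their atoms. The variables $\xi_j=\sqrt{m/N}\langle a_j,Ax_0\rangle$ are jointly normal with mean zero and variance one. Their correlations $\varrho_{jl}$ satisfy

$$\sum_{j,l}\varrho_{jl}^2=(mk/N)^2\|G_S\|_F^2\le2m^2k^2/N .$$

Let $\theta=\frac12\sqrt{\log m}$ and $f(\xi)=\operatorname{sgn}(\xi)\mathbf 1_{\{|\xi|\ge\theta\}}$. Put $p=\mathbb P(|\xi_j|\ge\theta)\ge m^{-1/4}$ and $\kappa=\mathbb E\,\xi_jf(\xi_j)\ge\theta p$.

The function $\zeta(\xi)=f(\xi)-\kappa\xi$ has variance at most $p$ and no Hermite components of degree 0 or 1. Hence $|\mathbb E\zeta(\xi_j)\zeta(\xi_l)|\le p\varrho_{jl}^2$. The vector $r=\sum_j\zeta(\xi_j)a_j$ therefore satisfies

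$$\mathbb E\|r\|_2^2\le p\,(km+2m^{3/2}k^2/N)\le p^2k^2m .$$

Since the chosen atoms form $k$ orthonormal bases,

$$\kappa k\sqrt{m/N}\,Ax_0=\sum_jf(\xi_j)a_j-r .$$

Expand $r$ in one of the bases, at an $\ell_1$ cost of at most $\sqrt m\|r\|_2$. The right side then has a representation whose expected $\ell_1$ norm is at most $2pkm$. Dividing by $\kappa k\sqrt{m/N}$ gives the claim. ∎

We now compare the models along sequences that satisfy (3) with $\Lambda\to\infty$.

**Case 1: $q\Lambda\to0$ and $R/\log\Lambda\to\infty$.** Fix $0<\alpha<1$. If $\sigma\le\sqrt Ne^{-(1+\alpha)R}$, then Theorem III.3 with $B=\alpha R/2$ gives $|S\setminus\hat S|=o(N)$ with probability tending to one.

Conversely, suppose that $M^2m\to1$, as for the Kerdock dictionary, and that $\epsilon=\sqrt Ne^{-(1-\alpha)R}$. By Proposition III.5, every estimator misses an expected fraction at least $\alpha-o(1)$ of the support. With $\mathrm{SNR}=N/\sigma^2$ and $\epsilon=\sigma$, the threshold is therefore

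$$M^{-2}=N+(2+o(1))\frac{N\log(n/N)}{\log\mathrm{SNR}} .$$

**Case 2: $q\ge1/\Lambda$ and $R\ge\log\Lambda$.** Take $B=1/q$. For noise satisfying (14), the right side of (15) is $O\big((q\Lambda)^2M^2N\big)$. The sparsity requirement is thus $N=o\big(M^{-2}(q\Lambda)^{-2}\big)$, which weakens as $q$ decreases. No assumption on the error vector is involved.

**Case 3: the Kerdock dictionary with $m/\log m\ll N\le cm$.** Every $x$ with $Ax=Ax_0$ is feasible for (1). By Proposition III.6, every solution of $(P_{1,\sigma})$ has $\ell_1$ norm $o(N)$ in probability, whereas $\|x_0\|_1\sim\sqrt{2/\pi}\,N$. So the relative $\ell_1$ error of the convex model tends to one, even without noise. For $q\le10^{-4}/\log n$, Theorem III.4 gives exact and stable recovery. The order $M^{-2}=m$ is optimal, since more than $m$ columns are always linearly dependent.

## IV. Conclusion

For generic signals, small mutual coherence is enough to make the $\ell_q$ model stronger than the $\ell_1$ model. For small $q$, it recovers signals with $cM^{-2}$ nonzero entries exactly. It finds almost all of the support down to the Shannon limit for $M^{-2}$ measurements. Both conditions can be checked from the Gram matrix.

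The results have limits. Near the Shannon limit we control the support but not the coefficients, and the bound (17) requires polynomially small noise. For $q\gg1/\Lambda$ we reach sparsity of order $M^{-2}(q\Lambda)^{-2}$, whereas the Gaussian case [8] suggests $M^{-2}(q\Lambda)^{-1}$. We have not closed this gap. Finally, the theorems apply to every feasible point whose objective value is at most that of $x_0$, but they do not provide an efficient method for finding one.

## References

[1] Z.-L. Dong, X.-Q. Yang and Y.-H. Dai, "A unified recovery bound estimation for noise-aware $\ell_q$ optimization model in compressed sensing," arXiv:1609.01531, 2016.

[2] D. L. Donoho, M. Elad and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] T. T. Cai, L. Wang and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

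[4] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[5] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

[6] J. A. Tropp, "The sparsity gap: uncertainty principles proportional to dimension," arXiv:1003.0415, 2010.

[7] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[8] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 2008.

[9] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: information-theoretic lower bounds," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[11] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

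[12] J. Bourgain and L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.*, vol. 57, 1987.

[13] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003, Chapters 2 and 4.

[14] S. Chewi and A.-A. Pooladian, "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," arXiv:2203.04954, 2022.

[15] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, vol. 161, 2002.

[16] D. Serre, "Divergence-free positive symmetric tensors and fluid dynamics," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 35, 2018.

[17] "Endpoint curved Kakeya–Brascamp–Lieb inequalities and low regularity," arXiv:2612.20799, 2026.

[18] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, 1997.
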